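# Dualizing the resource constraint: sharp finite-population bounds for two dynamic incentive problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Incentive problems with many agents are usually solved by pricing resources without regard to individual shocks. This is exact for a continuum. I determine its error in a group of $I$ ex ante identical agents. In a smooth one-good problem without commitment, with conditionally independent Markov shocks and a Slater condition, the error in per capita value is $O(1/I)$. If equal division recurrently fails to be self-enforcing, the largest error in any agent's consumption is $O(I^{-1/2})$ in root mean square, uniformly over all dates. Both rates are sharp. With hidden i.i.d. taste shocks and logarithmic utility, the value error is again of order $1/I$, with an explicit leading constant, but the consumption approximation lasts only of order $\log I$ periods.

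## 1 Introduction

Dynamic incentive models describe insurance among people who can conceal their circumstances or walk away from their obligations. Messner, Pavoni and Sleet (2011), henceforth MPS, obtain a family of recursive formulations of these models by dualizing incentive and promise-keeping constraints. Each formulation has at least one state variable per agent. When agents receive separate shocks, the number of shock profiles is also exponential in the size of the group. Direct computation is therefore confined to very small groups.

The usual remedy is one more dualization. The resource constraint is priced, the prices are not allowed to depend on individual shocks, and each agent is assigned to a separate "component planner". The hidden information examples in MPS are posed in this form. The procedure is exact for a continuum of agents. In a group of $I$ agents it leaves a duality gap even when the problem is convex, because the true multipliers respond to everyone's shocks. This paper determines the size of that gap, and the error in the allocation, for symmetric versions of the two running examples in MPS.

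The main result concerns risk sharing without commitment. There is one good, utility is smooth, and individual incomes are Markov and independent conditional on a Markov aggregate shock. Under a Slater condition, the gap in per capita value is $O(1/I)$. Suppose also that equal division recurrently fails to be self-enforcing. Then the continuum contract gives the optimal consumption of all $I$ agents simultaneously, with root mean square error $O(I^{-1/2})$, *with one constant for all dates*. Neither rate can be improved. The component planner's solution thus describes the long run of a large finite group as accurately as its first periods.

This does not follow from the law of large numbers. The group's optimal weights are disturbed by sampling error in every period. They record past disturbances and anticipate future ones, and a bound on discounted value says almost nothing about distant dates. The proof has two steps. The first bounds the effect of all anticipated sampling errors on current weights. The second shows that past errors decay at a rate that does not deteriorate with $I$.

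The second result concerns hidden i.i.d. taste shocks with logarithmic utility. There, $I$ times the gap converges to half the discounted sum of the cross-sectional variances of consumption. These variances grow exponentially, but their discounted sum turns out to be finite at every discount factor. Explicit ex post incentive compatible mechanisms attain the limit. In contrast with the first problem, the continuum contract approximates consumption only for of order $\log I$ periods.

Section 2 discusses earlier work. Section 3 describes the problem without commitment and states the main theorem, which Section 4 proves. Section 5 treats hidden information and Section 6 concludes. Longer proofs are in Appendix A.

## 2 Literature

Weights as state variables were developed by Marcet and Marimon (2019), MPS, and Pavoni, Sleet and Messner (2018). Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025) relate the duality gaps caused by non-convexity to lotteries. The gap studied here comes instead from restricting the multipliers.

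Continuum models with hidden information go back to Green (1987) and Atkeson and Lucas (1992), who solve the logarithmic case used in Section 5. Wang (1995) studies finite groups with balanced budgets. For limited commitment, Kocherlakota (1996) and Foss et al. (2018) describe the long run with two agents, while Krueger and Perri (2011) and Chien and Lustig (2010) use a continuum. Ligon, Thomas and Worrall (2002) estimate a village model by treating all households but one as a single partner. Armstrong (2026) takes large-population limits of multi-period mutual insurance contracts using compactness. I know of no earlier sharp rate for either problem considered here, and of no approximation that is uniform in time.

Related bounds exist outside contract theory. The estimate of Aubin and Ekeland (1976) depends on the number of coupling constraints, and here there is one for every history. Restricted multipliers are standard for weakly coupled dynamic programs (Adelman and Mersereau 2008). Brown and Smith (2020) obtain per capita gaps of order $I^{-1/2}$ in finite-horizon selection problems. Rates of order $1/I$ arise in smooth finite-horizon mean field models (Cardaliaguet et al. 2019). Those models have no forward-looking incentive constraints.

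Several ideas below are borrowed. The roles of unconstrained agents and of summable prices come from Alvarez and Jermann (2000). Gross substitution among Negishi weights appears in Dana (1993), and the distance used between weight vectors is the projective metric of Birkhoff (1957). Del Moral and Guionnet (2001) combine stability with local error bounds to obtain estimates that are uniform in time. Setting an agent's terms of trade from the reports of others follows Córdoba and Hammond (1998).

## 3 A problem without commitment

### 3.1 Shocks, agents and plans

Dates are $t=0,1,\dots$ and the discount factor is $\beta\in(0,1)$. An aggregate shock $s_t$ follows a finite Markov chain from a given $s_0$. Agent $i$ has a shock $\theta^i_t$ with values in a finite set. The $\theta^i_0$ are i.i.d. Once $s_{t+1}$ is drawn, the $\theta^i_{t+1}$ are drawn independently from a kernel $\pi(\cdot\mid\theta^i_t,s_t,s_{t+1})$. All shocks are public, and only histories of positive probability are considered.

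Agent $i$ has income $y^i_t=y(s_t,\theta^i_t)>0$ and Pareto weight $\zeta^i=\zeta(\theta^i_0)>0$. If she leaves, she consumes $\underline y^i_t=\underline y(s_t,\theta^i_t)>0$ thereafter. A plan assigns positive consumption to each agent after each history. Write

$$w^i_t=E_t\sum_{n\ge0}\beta^nu(c^i_{t+n}),\qquad \underline V^i_t=E_t\sum_{n\ge0}\beta^nu(\underline y^i_{t+n}),\qquad \langle x\rangle=\frac1I\sum_i x^i .$$

The *group problem* is

$$P_I=\sup E\langle\zeta w_0\rangle\quad\text{s.t.}\quad\langle c_t\rangle\le\langle y_t\rangle,\quad w_t\ge\underline V_t,\tag{1}$$

with the constraints imposed for all agents and histories.

### 3.2 The continuum problem

The *continuum problem* is (1) for one representative agent, whose plan depends on $(s^t,\theta^t)$, with $\langle x_t\rangle$ read as $E[x_t\mid s^t]$. Its value is $P_\infty$. Its resource multipliers depend only on $s^t$. Given these, each agent can be handled separately, with a single weight as her state variable.

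Under the assumptions below, the two problems have unique solutions $c^I$ and $c^\infty$. Applying the continuum solution to each member of the group gives the *sampled plan*

$$\bar c^i_t=c^\infty_t(s^t,\theta^{i,t}).$$

This plan satisfies every participation constraint but has excess demand $e_t=\langle\bar c_t-y_t\rangle$. Conditional on $s^t$, $e_t$ is an average of $I$ i.i.d. variables with mean zero.

### 3.3 Assumptions

**Assumption 1.** *The function $u:(0,\infty)\to\mathbb R$ is $C^2$ with $u''<0$, $u'$ has range $(0,\infty)$, and $-cu''(c)/u'(c)\le\Gamma$ for some $\Gamma$.*

**Assumption 2.** (Slater) *For some group size $I_0\ge1$ and some $\sigma>0$, a resource-feasible plan has $w^i_t\ge\underline V^i_t+\sigma$ for all agents and histories.*

With $I_0=1$, this holds whenever leaving has a cost, $\underline y<y$. It also allows $\underline y=y$, provided some finite group can improve uniformly on autarky.

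Let $Y_t=E[y_t\mid s^t]$. The value of equal division in the continuum is $F_t=E_t\sum_{n\ge0}\beta^nu(Y_{t+n})$.

**Assumption 3.** (Imperfect insurance) *There is a $\Delta>0$ such that $E_t\sum_{n\ge0}\beta^n(\underline V_{t+n}-F_{t+n})^+\ge\Delta$ after every history $(s^t,\theta^t)$.*

If $(s_t,\theta_t)$ is irreducible and $Y_t$ depends only on $s_t$, this says exactly that equal division violates some participation constraint.

**Example.** Let $u=\log$, $\beta=0.7$ and $\underline y=y$, with i.i.d. incomes equally likely to be $1/2$ or $3/2$. A small transfer from rich to poor within a pair verifies Assumption 2. A rich agent prefers autarky to consuming $1$ forever, which verifies Assumption 3.

### 3.4 The main result

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on the primitives, such that the following hold for every $I\ge I_0$.*

*1) $0\le P_\infty-P_I\le C/I$. Unless $c^\infty=y$ identically, also $P_\infty-P_I\ge1/(CI)$.*

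*2) If Assumption 3 holds, then at every date $t$,*

$$\frac{E(c^\infty_t-y_t)^2}{I}\ \le\ E\max_{1\le i\le I}\big(c^{I,i}_t-\bar c^i_t\big)^2\ \le\ \frac CI.\tag{2}$$

The bound (2) is undiscounted, and the maximum over agents costs no logarithmic factor.

## 4 Weights and prices

Assumptions 1 and 2 are maintained in this section. The letter $C$ denotes constants that may change between appearances but never depend on $I$, the date or the history. Write $\operatorname{osc}x=\max x-\min x$.

### 4.1 Dual solutions

The two problems can be treated together. In the group, a *node* is a history of all shocks, and its *members* are the agents, each of mass $1/I$. In the continuum, a node is an aggregate history $s^t$, and its members are the histories $\theta^t$, with their conditional probabilities as masses. In both cases, a member's descendants at any later node have the same total mass as she does.

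Let $z_t=e^{\xi_t}$ be a member's weight and $p_t=e^{q_t}$ the price of resources. The participation multiplier is $\eta_t=z_t-z_{t-1}$, and in (1) the incoming weights are $z_{-1}=\zeta$. The optimality conditions for the inf-sup recursion of MPS are

$$z_tu'(c_t)=p_t,\tag{3}$$

$$\eta_t\ge0,\qquad w_t\ge\underline V_t,\qquad\eta_t(w_t-\underline V_t)=0,\tag{4}$$

$$\langle c_t\rangle=\langle y_t\rangle.\tag{5}$$

**Lemma 1.** *Start the continuum problem, or a group problem with $I\ge I_0$, at any date from incoming log weights of oscillation at most $D$. Then (3)–(5) has a solution with the following properties at every node, where $C$ and $\lambda<1$ depend only on $D$ and the primitives.*

*1) $1/C\le c_t\le C$, $\ |\xi_t-q_t|\le C$ and $\xi_t-\xi_{t-1}\le C$.*

*2) Members with $w_t>\underline V_t$ have total mass at least $1/C$.*

*3) $E_t[\beta^np_{t+n}]\le C\lambda^np_t$ for all $n\ge0$.*

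*4) $\langle z_t(w_t-w'_t)\rangle\ge0$ for every feasible continuation $c'$ with bounded utilities.*

*Its plan is the unique optimum for the incoming weights.*

*Proof.* See Appendix A. □

Call a solution with properties 1)–4) *regular*. Sampling the continuum solution gives weights $\bar\xi^i_t$ and prices $\bar q_t$ for the group. These satisfy (3), (4) and properties 1) and 3), but in general not (5).

Two elementary relations are used repeatedly. Suppose that utilities are bounded and that $x$ is adapted with $E\sum_n\beta^n|x_n|<\infty$. Substituting $u(c_n)=w_n-\beta E_nw_{n+1}$ gives

$$E_t\sum_{n\ge t}\beta^{n-t}x_nu(c_n)=x_{t-1}w_t+E_t\sum_{n\ge t}\beta^{n-t}(x_n-x_{n-1})w_n.\tag{6}$$

If $c$ and $c'$ lie in a fixed compact subinterval of $(0,\infty)$ and $zu'(c)=p$, strong concavity gives

$$z\,(u(c)-u(c'))\ge p\,(c-c')+p\,(c-c')^2/C.\tag{7}$$

### 4.2 Comparing two solutions

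For two systems $(\xi,q,c)$ and $(\tilde\xi,\tilde q,\tilde c)$, put $\delta=\tilde\xi-\xi$ and $\rho=\tilde q-q$. The next lemma concerns a single agent and does not require markets to clear.

**Lemma 2.** *Suppose both systems satisfy (3), (4) and properties 1) and 3).*

*a) Let $x_n$ be either $\tilde z_n-z_n$ or its positive part. If $x_t=0$, then*
$$E_t\sum_{n>t}\beta^nx_n\big(u(\tilde c_n)-u(c_n)\big)\le0.$$

*b) For each date $n$ there are a stopping time $\tau>n$ and coefficients $\alpha_k\in[1/C,C]$ such that*

$$\tilde w_n-w_n\ge E_n\sum_{k=n}^{\tau-1}\beta^{k-n}\alpha_k(\delta_n-\rho_k).\tag{8}$$

*Proof.* a) If $x$ rises at $n$, then $\tilde z$ rises, so $\tilde w_n=\underline V_n\le w_n$. If $x$ falls, then $z$ rises, so $w_n\le\tilde w_n$. Hence $(x_n-x_{n-1})(\tilde w_n-w_n)\le0$. Now apply (6) at date $t+1$.

b) By (3) and the mean value theorem, $u(\tilde c_k)-u(c_k)=\alpha_k(\delta_k-\rho_k)$. Let $\tau$ be the first date after $n$ with $\delta_\tau<\delta_n$. If $\tau$ is finite, $z$ rises at $\tau$, so $\tilde w_\tau\ge w_\tau$. Before $\tau$, $\delta_k\ge\delta_n$. Summing gives (8). □

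**Lemma 3.** *Consider two regular solutions of the group problem after date $t$, with incoming weights $\xi_t$ and $\tilde\xi_t$.*

*a) $\min_j\delta^j_t\le\delta^i_n\le\max_j\delta^j_t$ for all $i$ and all $n>t$.*

*b) For each $L$ there is a $\kappa\in(0,1)$, independent of $I$, with the following property. On any history along which every agent's weight rises at least once during $t+1,\dots,t+L$ in each solution,*
$$\operatorname{osc}\delta_{t+L}\le(1-\kappa)\operatorname{osc}\delta_t.$$

*Proof.* See Appendix A. □

Assumption 3 supplies such histories by forcing the continuum price to grow.

**Lemma 4.** *Under Assumption 3, for each $H>0$ there are $L$ and $\mu>0$ such that $\mathbb P(\bar q_{t+L}-\bar q_t\ge H\mid s^t)\ge\mu$ for all $s^t$.*

*Proof.* See Appendix A. □

### 4.3 Sampling errors

Fix $t\ge-1$. Let $(\hat\xi,\hat q,\hat c)$ be the regular solution of the group problem that starts at date $t+1$ from the sampled weights $\bar\xi_t$. These weights have uniformly bounded oscillation, so the constants in Lemma 1 do not depend on $t$. For $t=-1$, $\hat c=c^I$.

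**Lemma 5.** *For each $L\ge1$ there is a constant $C_L$, independent of $t$ and $I$, such that*
$$E\max_i\big(\hat\xi^i_{t+L}-\bar\xi^i_{t+L}\big)^2\le C_L/I.$$
*For $t=-1$, also $E\sum_{n\ge0}\beta^n(\hat p_n-\bar p_n)e_n\le C/I$.*

*Proof.* See Appendix A. □

### 4.4 Proof of Theorem 1

*Values.* The sampled plan has value $E\langle\zeta\bar w_0\rangle=P_\infty$. Apply (6) to the difference between $\bar c$ and $c^I$, first with $x=\bar z$ and then with $x=z^I$. By (4),

$$E\sum_n\beta^n\big\langle\bar z_n(u(\bar c_n)-u(c^I_n))\big\rangle\ \le\ P_\infty-P_I\ \le\ E\sum_n\beta^n\big\langle z^I_n(u(\bar c_n)-u(c^I_n))\big\rangle.$$

Now $\langle\bar c_n-c^I_n\rangle=e_n$ and $E[\bar p_ne_n]=0$. Therefore (7) gives

$$\frac1C\,E\sum_n\beta^n\bar p_ne_n^2\ \le\ P_\infty-P_I\ \le\ E\sum_n\beta^n(p^I_n-\bar p_n)e_n.$$

The right side is at most $C/I$ by Lemma 5. The left side equals $(CI)^{-1}E\sum_n\beta^n\bar p_n(c^\infty_n-y_n)^2$. This proves 1).

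*Allocations.* Let $d_t=\operatorname{osc}(\xi^I_t-\bar\xi_t)$, which is at most $C$. For $t\ge0$, take $\hat\xi$ as in Section 4.3 and put

$$U_t=\max_i|\hat\xi^i_{t+L}-\bar\xi^i_{t+L}|,\qquad A_t=\{\bar q_{t+L}-\bar q_t\ge H\}.$$

On $A_t\cap\{U_t\le1\}$, property 1) gives $\hat\xi^i_{t+L}-\hat\xi^i_t\ge H-C$ for every $i$. Lemma 3a) then gives $\xi^{I,i}_{t+L}-\xi^{I,i}_t\ge H-C-d_t$. The constants here do not depend on $L$. Choose $H$ so that both lower bounds are positive, and then take $L$ and $\mu$ from Lemma 4.

On this event, Lemma 3b) applies to $\xi^I$ and $\hat\xi$. Elsewhere, Lemma 3a) applies. Since $d_t\le CU_t$ whenever $U_t>1$,

$$d_{t+L}\le(1-\kappa\mathbf 1_{A_t})\,d_t+CU_t.$$

The event $A_t$ depends only on aggregate shocks, so its probability given the group's date $t$ history is at least $\mu$. Taking $L^2$ norms and using Lemma 5,

$$\|d_{t+L}\|_2\le\sqrt{1-\kappa\mu}\,\|d_t\|_2+CI^{-1/2}.$$

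Lemma 5, started at $-1$, bounds $\|d_0\|_2,\dots,\|d_{L-1}\|_2$ by $CI^{-1/2}$. Hence $\sup_t\|d_t\|_2\le CI^{-1/2}$.

Finally, let $\delta=\xi^I_t-\bar\xi_t$ and $\rho=q^I_t-\bar q_t$. By (3), $c^{I,i}_t-\bar c^i_t=\gamma^i(\delta^i-\rho)$ with $\gamma^i\in[1/C,C]$. These differences average to $-e_t$, so $\rho$ is within $C|e_t|$ of a weighted average of the $\delta^i$. Thus

$$|e_t|\le\max_i|c^{I,i}_t-\bar c^i_t|\le C(d_t+|e_t|).$$

Since $Ee_t^2=E(c^\infty_t-y_t)^2/I$, (2) follows. □

**Remark 1.** Assumption 3 cannot simply be dropped. Let $u=\log$, let incomes be i.i.d. on $y_L<y_H$ with mean $Y$, and let $\underline y<y_L$ be constant. Let $\zeta$ take two values and have mean one, the lower value being $\underline y/Y$. In the continuum, low-weight agents consume $\underline y$ forever.

In the group, constant equal weights form a regular solution, so by Lemma 3a) the high weights never move. The low-weight agents, who are treated alike by uniqueness, therefore consume $\psi_t\langle y_t\rangle$ with $\psi_t\uparrow\psi_\infty\le1$. Their participation constraint implies
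$$\log\underline y\le E_t\log\psi_\infty+(1-\beta)\log\langle y_t\rangle+\beta\log Y.$$
Almost surely $\langle y_t\rangle=y_L$ infinitely often and $E_t\log\psi_\infty\to\log\psi_\infty$. Hence $\psi_\infty Y\ge\underline y\,(Y/y_L)^{1-\beta}$ for every $I$, and the long-run error does not vanish.

## 5 A hidden information problem

### 5.1 The environment

Agents now privately observe taste shocks $\theta^i_t$, which are i.i.d. across agents and dates. The shocks take values $0<\hat\theta_1<\dots<\hat\theta_K$, where $K\ge2$, with probabilities $\pi_k>0$ and mean one. Each agent has utility $E\sum_t\beta^t\theta_t\log c_t$. A mechanism maps histories of reports to positive consumptions. It is *feasible* if $\langle c_t\rangle\le1$ after every such history.

A mechanism is *Bayesian* incentive compatible if, against truthful opponents, truth-telling is optimal among strategies that depend only on the agent's own shocks. It is *ex post* incentive compatible if truth-telling is optimal against every fixed sequence of reports by the others. The results hold for both requirements, and so for any requirement between them. Let $P_I$ be the supremum of per capita utility over feasible, incentive compatible mechanisms. Let $P_\infty$ be the continuum value, with resource constraint $Ec_t\le1$.

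### 5.2 The continuum contract

Put $b=\beta/(1-\beta)$. Let $\mathcal K$ be the cone of pairs $(a,v)\in\mathbb R^K\times\mathbb R^K$ such that $\hat\theta_ka_k+bv_k\ge\hat\theta_ka_l+bv_l$ for all $k,l$. The problem

$$\max_{(a,v)\in\mathcal K}E\big[\theta a-e^a+b(v-e^v)\big]$$

has a unique solution $(a,v)$, since its objective is strictly concave with compact upper level sets. Put $h=e^a$ and $g=e^v$. The first order condition is

$$E\big[(h-\theta)a'+b(g-1)v'\big]\ge0\quad\text{for all }(a',v')\in\mathcal K,\tag{9}$$

with equality at $(a,v)$. Define

$$c^\infty_t=W_th(\theta_t),\qquad W_0=1,\qquad W_{t+1}=W_tg(\theta_t).$$

Under this plan, reports $l_t$ yield the payoff $E\sum_t\beta^t(\theta_ta_{l_t}+bv_{l_t})$, so truth-telling is optimal. This is the contract of Atkeson and Lucas (1992), and Appendix A verifies its optimality. As before, $\bar c^i$ denotes its sampled version.

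**Lemma 6.** *$Eh=Eg=1$, $h$ is non-decreasing, $g$ is non-increasing and non-constant, and $\beta g_1<1$.*

*Proof.* See Appendix A. □

Thus no agent's consumption grows as fast as $\beta^{-t}$, and $\beta Eg^2\le\beta g_1<1$.

### 5.3 The finite group

**Theorem 2.** *The following hold for $I\ge2$ in the problem of Section 5.1.*

*1) Under either incentive requirement, $0\le P_\infty-P_I\le h_K/\big((1-\beta g_1)I\big)$, and*

$$\lim_{I\to\infty}I\,(P_\infty-P_I)=\frac12\sum_{t\ge0}\beta^t\operatorname{Var}(c^\infty_t)=\frac12\left(\frac{Eh^2}{1-\beta Eg^2}-\frac1{1-\beta}\right)>0.$$

*2) Any feasible Bayesian incentive compatible mechanism with per capita utility at least $P_\infty-A/I$ satisfies*

$$1-\sqrt I\,\big(E\sqrt g\big)^t\ \le\ E\big\langle|c_t-\bar c_t|\big\rangle\ \le\ \sqrt{\frac{2A}{\beta^tI}}\qquad\text{for all }t.$$

*Proof.* See Appendix A. □

Since $E\sqrt g<1$, the consumption error vanishes up to a small multiple of $\log I$ and is of order one beyond a large multiple. No analogue of (2) holds.

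The mechanisms used in the proof have the form

$$c^i_t=\frac{I\,\bar c^i_t}{\sum_{j\ne i}\bar c^j_t+R^i_t},\tag{10}$$

where $R^i_t$ does not depend on the reports of agent $i$. With logarithmic utility, the denominator adds to her payoff a term that she cannot influence. Each such mechanism is therefore ex post incentive compatible.

## 6 Conclusion

Pricing resources without regard to individual shocks produces an error of order $1/I$ in per capita value in both problems studied here. The consequences for allocations differ. Without commitment, and with imperfect insurance, binding participation constraints repeatedly erase sampling errors, and the component planner remains accurate at all dates. With hidden tastes, the continuum contract eventually places most consumption on histories too rare to occur in the group.

The constants in Theorem 1 are not optimized, and the continuum prices must still be computed. Theorem 2 relies on logarithmic utility and i.i.d. shocks. Its extension to persistent private information is left open.

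## Appendix A: Proofs

**Proof of Lemma 1.** Label the starting date $0$. Choose $B$ such that $y$ and $\underline y$ lie in $[1/B,B]$. Define $\Phi$ by $u'(\Phi(r))=e^{-r}$. Then (3) reads $c_t=\Phi(\xi_t-q_t)$, and $(\log\Phi)'\ge1/\Gamma$.

*Step 1: a Slater plan.* In a group of size $I\ge I_0$, run the plan of Assumption 2 in every subgroup of size $I_0$. Give each agent the average of her consumptions over the subgroups that contain her. In the continuum, take the expectation of an agent's consumption in that plan conditional on $(s^t,\theta^{i,t})$, and average over $i$. In both cases, concavity yields a resource-feasible plan $c^\circ\le I_0B$ with $w^\circ\ge\underline V+\sigma$. Its continuation utilities are bounded, and so are its period utilities.

*Step 2: finitely many multipliers.* Fix $T$, set $\eta_t=0$ for $t>T$, and minimize

$$\mathcal D(\eta)=E\sum_{t\ge0}\beta^t\Big[\max_{\langle c\rangle\le\langle y_t\rangle}\langle z_tu(c)\rangle-\langle\eta_t\underline V_t\rangle\Big]$$

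over the finitely many remaining $\eta\ge0$. By (6), $\mathcal D(\eta)\ge E\langle z_{-1}w^\circ_0\rangle+\sigma E\sum_t\beta^t\langle\eta_t\rangle$, so a minimizer exists.

The inner maximizers are determined by (3) and (5). They are continuous in $\eta$. Locally in $\eta$, they are bounded and bounded away from zero uniformly in $t$, because weights are constant after $T$. So $\mathcal D$ can be differentiated term by term. Its derivative with respect to a member's $\eta_t$ is a positive multiple of $w_t-\underline V_t$. Thus (4) holds for $t\le T$ at the minimizer.

*Step 3: bounds on consumption.* For $t\ge-1$, define $\ell_t$ by $\langle\Phi(\xi_t-\ell_t)\rangle=1$. Then $\ell_t$ is non-decreasing along every history and constant after $T$. Also $|q_t-\ell_t|\le b_0:=\Gamma\log B$ and $\xi_{-1}-\ell_{-1}\le D+\Phi^{-1}(1)$.

The difference $\xi-\ell$ can rise at $t$ only if $\xi$ rises, in which case $w_t=\underline V_t$. If $t<T$, then $w_{t+1}\ge\underline V_{t+1}$ implies $c_t\le\underline y_t\le B$. If $t=T$, then $c_n\le B$ after some continuation with $n\ge T$, where $\xi_n-\ell_n=\xi_T-\ell_T$. In either case $\xi_t-\ell_t\le\Phi^{-1}(B)+b_0$. This bounds $\xi-\ell$ above.

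Suppose that $\xi_t-\ell_t<\Phi^{-1}(1/B)-b_0$ for some $t\le T$. The member then consumes less than $1/B$ until her weight next rises. If it does rise, she receives exactly her outside option at that date. Hence $w_t<\underline V_t$, a contradiction. So $|\xi_t-q_t|\le C$ and $1/C\le c_t\le C$, uniformly in $T$.

*Step 4: bounds on prices.* Let $c'$ be resource-feasible with bounded utilities. Then $\langle z_n(u(c_n)-u(c'_n))\rangle\ge0$ at every node. By (6) and complementary slackness,

$$\langle z_t(w_t-w'_t)\rangle\ge E_t\sum_{n>t}\beta^{n-t}\langle\eta_n(w'_n-\underline V_n)\rangle.\tag{A1}$$

Taking $c'=c^\circ$ gives

$$\langle z_t(w_t-\underline V_t)\rangle\ \ge\ \sigma(1-\beta)\,E_t\sum_{n\ge t}\beta^{n-t}\langle z_n\rangle\ \ge\ \sigma\langle z_t\rangle.\tag{A2}$$

Since $w_t-\underline V_t\le C$ and $1/C\le z_t/p_t\le C$, this implies property 2). In particular, some member's weight is unchanged at each node. The oscillations of $\xi_{t-1}$ and $\xi_t$ are bounded, so $\xi_t-\xi_{t-1}\le C$ for every member. This completes property 1).

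Inequality (A2) also gives $S_t:=E_t\sum_{n\ge0}\beta^np_{t+n}\le Cp_t$. Hence $\beta E_tS_{t+1}=S_t-p_t\le(1-1/C)S_t$. Iterating gives property 3).

*Step 5: the limit.* Let $T\to\infty$ along a subsequence on which weights and prices converge at every node. Continuation utilities converge by bounded convergence. The limit satisfies (3)–(5) and properties 1) and 3). Property 3) justifies (6), so (A1) and (A2) hold for the limit. They give properties 4) and 2).

By weak duality, no feasible plan has value above the minimum of $\mathcal D$. By complementary slackness, that minimum is the value of the $T$-th plan. These values converge to that of the limit plan, which is therefore optimal. Uniqueness follows from strict concavity. □

**Proof of Lemma 3.** a) Adding a constant to all log weights and log prices preserves a solution, and the two solutions can be interchanged. So it suffices to show that $\tilde z_t\le z_t$ implies $\tilde z_n\le z_n$ for all $n>t$. For each agent and node,

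$$(\tilde z-z)^+\big(u(\tilde c)-u(c)\big)\ge(\tilde p-p)^+(\tilde c-c).\tag{A3}$$

If both $\tilde z>z$ and $\tilde p>p$, this follows by adding two copies of (7). If neither holds, both sides vanish. If exactly one holds, (3) determines the sign of $\tilde c-c$ and the inequality is strict.

The right side of (A3) averages to zero by (5). By Lemma 2a), the expected discounted sum of the left side is non-positive. Thus (A3) always holds with equality, and so $\tilde z^i>z^i$ if and only if $\tilde p>p$. At the first node where this occurs, every agent's weight $\tilde z$ rises. This contradicts property 2).

b) Let $M=\max_i\delta^i_t$ and $d=\operatorname{osc}\delta_t$. Put $x^i_n=M-\delta^i_n\ge0$ and $X_n=M-\rho_n$. By (3), $\tilde c^i_n-c^i_n=\gamma^i_n(X_n-x^i_n)$ with $\gamma^i_n\in[1/C,C]$. Market clearing and (8) then give, for $n>t$,

$$X_n\ge\langle x_n\rangle/C\ge0,\qquad\tilde w^i_n-w^i_n\ge X_n/C-Cx^i_n.\tag{A4}$$

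Next I show that

$$X_n\le CX_{n-1}\qquad\text{for }n\ge t+2.\tag{A5}$$

Let $\mathcal U$ be the set of agents with $w_n>\underline V_n$. Outside $\mathcal U$, $\tilde w_n\ge w_n$. In $\mathcal U$, $\xi$ is unchanged at $n$, so $x_n\le x_{n-1}$. By property 4) and (A4),

$$0\ge\langle z_n(\tilde w_n-w_n)\rangle\ge\big\langle\mathbf 1_{\mathcal U}\,z_n\,(X_n/C-Cx_{n-1})\big\rangle.$$

The set $\mathcal U$ has mass at least $1/C$, and ratios of weights are bounded. Hence $X_n\le C\langle x_{n-1}\rangle$, and (A4) gives (A5).

Now consider a history as in the statement. Suppose first that $X_{t+L}\ge d/2$. By (A5), $X_n\ge C^{-L}d$ for $t<n\le t+L$. Let $n$ be the last of these dates at which $\tilde\xi^i$ rises. Then $\tilde w^i_n\le w^i_n$, so (A4) gives $x^i_n\ge\kappa d$, where $\kappa>0$ depends only on $C$ and $L$. Between $n$ and $t+L$, $x^i$ cannot fall. Thus $\max_i\delta^i_{t+L}\le M-\kappa d$, while by a) the minimum has not fallen.

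If instead $X_{t+L}<d/2$, then $\rho_{t+L}-\min_i\delta^i_t>d/2$. The same argument applies with the two solutions interchanged. □

**Proof of Lemma 4.** All variables refer to the continuum solution. Fix a node $s^t$ and a number $\nu\in(0,1/2]$. Let $\xi^*$ be a $\nu$-quantile of $\xi_t$. Members with $\xi_t\le\xi^*$, called *low*, have mass at least $\nu$. Members with $\xi_t\ge\xi^*$ have mass at least $1-\nu$.

Weights never fall, so $(1-\nu)\Phi(\xi^*-q_n)\le Y_n$ for all $n\ge t$. For the descendants of a low member, therefore,
$$\xi_n-q_n\le\Phi^{-1}\big(Y_n/(1-\nu)\big)+(\xi_n-\xi_t).$$
The function $u\circ\Phi$ is increasing and locally Lipschitz. So $u(c_n)\le u(Y_n)+C\nu+C(\xi_n-\xi_t)$, with $C$ independent of $\nu$. Since $\underline V_n\le w_n$, Assumption 3 gives, for each low member,

$$\Delta\le C\nu+C\sum_{k\ge0}(k+1)\beta^kE_t[\xi_{t+k}-\xi_t].$$

Fix $\nu$ so that the first term is at most $\Delta/3$. Because $\xi_{t+k}-\xi_t\le Ck$, there is a fixed $k_0$ such that the terms with $k>k_0$ contribute at most $\Delta/3$. Monotonicity of $\xi$ then gives $E_t[\xi_{t+k_0}-\xi_t]\ge1/C$ for low members.

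Hence $\langle\xi\rangle$ rises in conditional expectation by at least $\nu/C$ in every $k_0$ periods. Since $|\langle\xi_t\rangle-q_t|\le C$, some fixed $L$ satisfies $E_t[q_{t+L}-q_t]\ge H+1$ at every node. As $q_{t+L}-q_t\le CL$, the required probability is at least $1/(CL)$. □

**Proof of Lemma 5.** If $t\ge0$, divide all weights and prices by $\bar p_t$. Relabel date $t+1$ as $0$. Put

$$\delta_n=\hat\xi_n-\bar\xi_n,\qquad\rho_n=\hat q_n-\bar q_n,\qquad r_n=\big\langle(\hat c_n-\bar c_n)^2\big\rangle^{1/2},\qquad Q_n=\hat p_n+\bar p_n.$$

Then $\delta_{-1}=0$. Set $\rho_{-1}=r_{-1}=0$. By Lemma 1,

$$1/C\le Q_n\le C^{n+1},\qquad E_j[\beta^nQ_n]\le C\lambda^{n-j}\beta^jQ_j\quad(j\le n).\tag{A6}$$

Define $\|X\|^2=E\sum_n\beta^nQ_nX_n^2$ and $J=E\sum_n\beta^n(\hat p_n-\bar p_n)e_n$.

*Step 1: sampling noise.* Let $f_n$ be the fraction of agents with $\bar w_n>\underline V_n$, minus the corresponding mass in the continuum. Put $\varepsilon_n=|e_n|+|f_n|$. Given the aggregate history, $e_n$ and $f_n$ are averages of $I$ bounded i.i.d. variables with mean zero. Hoeffding's inequality gives $E\exp(I\varepsilon_n^2/C)\le C$.

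Apply the inequality $QX\le Q\log Q+e^X$ with $X=I\varepsilon_n^2/C$. By (A6), $I\beta^nE[Q_n\varepsilon_n^2]\le C(n+1)\lambda^n+C\beta^n$. Therefore

$$\|\varepsilon\|^2\le C/I.\tag{A7}$$

*Step 2: prices bound quantities.* Adding two copies of (7),

$$(\hat z-\bar z)\big(u(\hat c)-u(\bar c)\big)\ge(\hat p-\bar p)(\hat c-\bar c)+Q\,(\hat c-\bar c)^2/C.$$

Average over agents and take expected discounted sums. The left side is then non-positive by Lemma 2a). Since $\langle\hat c_n-\bar c_n\rangle=-e_n$ and $|\hat p_n-\bar p_n|\le Q_n|\rho_n|$,

$$\|r\|^2\le CJ,\qquad J\le\|\rho\|\,\|\varepsilon\|.\tag{A8}$$

*Step 3: quantities bound prices.* By (3), $|\delta^i_n-\rho_n|\le C|\hat c^i_n-\bar c^i_n|$. An agent with $\hat w_n>\underline V_n$ has $\delta_n\le\delta_{n-1}$. Such agents have mass at least $1/C$, and averaging over them gives $\rho_n-\rho_{n-1}\le C(r_n+r_{n-1})$.

If $|f_n|$ is at most half the lower bound in property 2), agents with $\bar w_n>\underline V_n$ give the same bound for $\rho_{n-1}-\rho_n$. Otherwise $|f_n|\ge1/C$, and property 1) gives $|\rho_n-\rho_{n-1}|\le C|f_n|$. In all cases $|\rho_n-\rho_{n-1}|\le C(r_n+r_{n-1}+\varepsilon_n)$. Summing and applying the Cauchy–Schwarz inequality,

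$$\rho_n^2\le C\sum_{j\le n}\lambda^{-(n-j)/2}(r_j+\varepsilon_j)^2.$$

By (A6), it follows that

$$E[\beta^nQ_n\rho_n^2]\le C\sum_{j\le n}\lambda^{(n-j)/2}E\big[\beta^jQ_j(r_j+\varepsilon_j)^2\big].$$

Summing over $n$ gives $\|\rho\|\le C(\|r\|+\|\varepsilon\|)$. The norm $\|r\|$ is finite because $r$ is bounded. Combining this with (A7) and (A8),

$$\|r\|^2+\|\rho\|^2+J\le C/I.$$

This proves the second claim of the lemma.

*Step 4: a bound common to all agents.* Let $\Lambda_n=E_n\sum_{k\ge0}\beta^k|\rho_{n+k}|$. If $\delta^i$ rises at $n$, then $\hat w^i_n\le\bar w^i_n$, and (8) gives $\delta^i_n\le C\Lambda_n$. If $\delta^i$ falls at $n$, then symmetrically $\delta^i_n\ge-C\Lambda_n$. Since $\delta_{-1}=0$,

$$\max_i|\delta^i_n|\le C\max_{0\le j\le n}\Lambda_j.$$

Jensen's inequality and $Q\ge1/C$ give $E\Lambda_j^2\le C\beta^{-j}\|\rho\|^2$. Taking $n=L-1$ proves the first claim. □

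**Proof of Lemma 6.** Constant vectors of either sign belong to $\mathcal K$, so (9) gives $Eh=Eg=1$. The constraints between adjacent types imply $a_{k+1}\ge a_k$ and
$$b(v_k-v_{k+1})=\omega_k(a_{k+1}-a_k)\quad\text{for some }\omega_k\in[\hat\theta_k,\hat\theta_{k+1}].$$
This gives the monotonicity of $h$ and $g$.

For $1\le k<K$ and $\omega\in[\hat\theta_k,\hat\theta_{k+1}]$, the step $a'=\mathbf 1\{\theta>\hat\theta_k\}$, $bv'=-\omega a'$ belongs to $\mathcal K$. By (9),

$$N_k(\omega):=\sum_{l>k}\pi_l\big[h_l-\hat\theta_l+\omega(1-g_l)\big]\ge0.$$

The same formula gives $N_0\equiv0$. Up to constants, $(a,v)$ is the sum of these steps at $\omega=\omega_k$, with coefficients $a_{k+1}-a_k$. Equality in (9) therefore forces $N_k(\omega_k)=0$ whenever $a_{k+1}>a_k$.

If $g$ were constant, then $h=g=1$ and $N_1=\pi_1(\hat\theta_1-1)<0$, which is impossible. So $g$ is non-constant, and $N_k$ is strictly increasing in $\omega$ for $1\le k<K$. Whenever $a_{k+1}>a_k$, it follows that $\omega_k=\hat\theta_k$, and

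$$0\le N_{k-1}(\hat\theta_k)-N_k(\hat\theta_k)=\pi_k(h_k-\hat\theta_kg_k).$$

For such $k$, convexity of the exponential gives

$$(h_{k+1}+bg_{k+1})-(h_k+bg_k)\ge(h_k-\hat\theta_kg_k)(a_{k+1}-a_k)\ge0.$$

For all other $k$, the left side is zero. Hence $h+bg$ is non-decreasing, and $bg_1<h_1+bg_1\le E[h+bg]=1+b$. This is $\beta g_1<1$. □

**Proof of Theorem 2.** *Step 1: a bound on every mechanism.* Let $U_t(\theta^t)\le C(t+1)$ be an incentive compatible plan of log consumptions for one agent, with finite payoff $w_0$. Let $w_t$ be its continuation payoff before $\theta_t$ is drawn. Deviations at a single date show that $(U_t,(1-\beta)w_{t+1})\in\mathcal K$ after every history. By (9),

$$w_t\le E\big[h(\theta_t)U_t+\beta g(\theta_t)w_{t+1}\mid\theta^{t-1}\big].$$

Iterating gives $w_0\le E\sum_{t<T}\beta^tc^\infty_tU_t+\beta^TE[W_Tw_T]$. The last term is at most $C(T+1)\beta^T$. For $U=\log c^\infty$, every step is an equality and the last term tends to zero. Denoting the payoff of that plan by $w^\infty_0$,

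$$w^\infty_0-w_0\ge\limsup_{T\to\infty}\sum_{t<T}\beta^tE\big[c^\infty_t(\log c^\infty_t-U_t)\big].\tag{A9}$$

In the continuum, $Ec_t\le1$ implies $\log c_t\le C(t+1)$. By Jensen's inequality it also makes each term in (A9) non-negative. So $c^\infty$ is optimal and $w^\infty_0=P_\infty$.

Now take a feasible Bayesian incentive compatible mechanism for the group, with finite per capita utility $P$. The plan $U^i_t=E[\log c^i_t\mid\theta^{i,t}]\le\log I$ is incentive compatible for agent $i$. Put $Z_t=\langle\bar c_t\rangle$. Averaging (A9) over agents and using the log-sum inequality,

$$P_\infty-P\ \ge\ \sum_t\beta^tE\big\langle\bar c_t\log(\bar c_t/c_t)\big\rangle\ \ge\ \sum_t\beta^tE[Z_t\log Z_t].\tag{A10}$$

All terms are non-negative, since $EZ_t=1$. For fixed $t$, $Z_t$ is an average of i.i.d. variables in a compact subset of $(0,\infty)$, and $E|Z_t-1|^3=O(I^{-3/2})$. Taylor's theorem gives $I\,E[Z_t\log Z_t]\to\frac12\operatorname{Var}(c^\infty_t)$. By Fatou's lemma,

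$$\liminf_{I\to\infty}I\,(P_\infty-P_I)\ge\tfrac12\sum_t\beta^t\operatorname{Var}(c^\infty_t).$$

*Step 2: a simple mechanism.* Put $S=\sum_j\bar c^j_t$ and $S_{-i}=S-\bar c^i_t$. Under (10), $\theta^i_t$ is independent of the denominator. So the loss of expected period utility at date $t$, relative to the continuum, is

$$\mathcal L_t=E\log\big((S_{-i}+R^i_t)/I\big).$$

Take $R^i_t=M_t:=h_Kg_1^t$, the largest possible value of $\bar c^i_t$. Every denominator in (10) is then at least $S$, so the mechanism is feasible. Jensen's inequality gives $\mathcal L_t\le M_t/I$. Summing with Lemma 6 proves the finite-$I$ bound in 1).

*Step 3: the exact constant.* Fix $T$ and $\epsilon>0$. Keep $R^i_t=M_t$ for $t>T$. For $t\le T$, take

$$R^i_t=\epsilon+\frac{\sum_{j\ne i}(\bar c^j_t)^2}{S_{-i}}.$$

At these dates all $\bar c^j_t$ lie in a fixed compact subset of $(0,\infty)$. Uniformly over reports, $R^i_t=\epsilon+\sum_j(\bar c^j_t)^2/S+O(1/I)$. Hence

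$$\langle c_t\rangle=\sum_i\frac{\bar c^i_t}{S+R^i_t-\bar c^i_t}=1-\frac{\sum_i\bar c^i_t(R^i_t-\bar c^i_t)}{S^2}+O(I^{-2})=1-\frac\epsilon S+O(I^{-2}).$$

The mechanism is therefore feasible for all large $I$.

Let $X=(S_{-i}+R^i_t)/I-1$, which is bounded away from $-1$. By the law of large numbers, $I\,EX=ER^i_t-1\to\operatorname{Var}(c^\infty_t)+\epsilon$. Also $I\,EX^2\to\operatorname{Var}(c^\infty_t)$ and $E|X|^3=O(I^{-3/2})$. So $I\mathcal L_t\to\frac12\operatorname{Var}(c^\infty_t)+\epsilon$, and

$$\limsup_{I\to\infty}I\,(P_\infty-P_I)\le\sum_{t\le T}\beta^t\big(\tfrac12\operatorname{Var}(c^\infty_t)+\epsilon\big)+\sum_{t>T}\beta^tM_t.$$

Let $\epsilon\to0$ and $T\to\infty$. The identity $\operatorname{Var}(c^\infty_t)=Eh^2\,(Eg^2)^t-1$ completes the proof of 1).

*Step 4: allocations.* Under the hypothesis of 2), (A10) gives $E\langle\bar c_t\log(\bar c_t/c_t)\rangle\le A/(\beta^tI)$. Since $E\langle c_t\rangle\le1=E\langle\bar c_t\rangle$, Pinsker's inequality gives the upper bound. For the lower bound, feasibility implies $c^i_t\le I$, so

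$$E|c^i_t-\bar c^i_t|\ge1-E\min(I,\bar c^i_t)\ge1-\sqrt I\,E\sqrt{\bar c^i_t}\ge1-\sqrt I\,\big(E\sqrt g\big)^t.\qquad\square$$
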